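# Generic Limits of Separated Higher-Order Optimality Conditions for Lipschitz Set-Valued Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xu and Peng obtained higher-order Fritz John and Kuhn-Tucker conditions in which the objective and the constraint are differentiated separately, by the $M$-tangent derivative. It is determined how far such conditions can be strengthened for Baire generic Lipschitz maps lying between two semialgebraic maps in finite dimensions. If each map is differentiated by a Borel derivative with a sum and chain rule, and the Fritz John condition remains necessary, then all but at most one of these derivatives are generically contained in the $M$-tangent derivative. The remaining one may be the contingent derivative. A second bound covers all local necessary conditions that consist of countably many Borel checks on prescribed groups of maps and ignore flat perturbations. Generically, none is stronger than the conditions of all orders that use the contingent derivative for one group and the $M$-tangent derivative for the other maps. Examples show that neither measurability nor genericity can be omitted.

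**Key words:** *set-valued optimization, higher-order tangent derivative, separated derivatives, Fritz John condition, Baire category*

**Mathematics Subject Classification:** *90C46, 90C29, 49J53, 54E52*

## 1 Introduction

Necessary conditions in set-valued optimization are often expressed through one derivative of the pair formed by the objective and the constraint. Corley [5] did this at first order, and Li, Teo and Yang [10] at higher orders. Xu and Peng [17] separated the two maps, as in the classical Kuhn-Tucker theorem. For this purpose they introduced the higher-order $M$-tangent derivative, which at first order is the lower Dini derivative [11] of the epigraphical map. Tang and Yu [14] later obtained separated conditions with radial derivatives, which depend on the whole graph and lie outside the local theory considered here. The $M$-tangent derivative is smaller than the contingent derivative, and a smaller derivative gives a weaker condition. It is therefore natural to ask whether this loss comes from the definition in [17] or from separation itself.

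One improvement is classical. In the schemes of Dubovitskii and Milyutin [6] and of Ben-Tal and Zowe [1], one of the sets may be approximated along a single sequence. Indeed, the proof of [17, Theorem 4.2] uses only the contingent derivative of the constraint. Elster and Thierfelder [7] and Bigi and Castellani [2] developed necessary conditions for abstract cone approximations. The closest negative result known to us is due to Ward [15], who showed that convexity and isotonicity are incompatible for tangent cones between the Clarke and contingent cones. He also compared the cones obtained by varying the quantifiers in their definition [16]. We know of no earlier bound on the strength of all separated conditions.

This paper gives two such bounds for Lipschitz maps in finite dimensions. Both hold for generic maps between semialgebraic envelopes, and both are attained. Theorem 3.6 shows that, among Borel derivatives with a sum and chain rule, the $M$-tangent derivative can be enlarged for only one of the maps. The exceptional map is the same for all envelopes and all directions. Theorem 4.3 dispenses with the calculus rules and allows the maps to be examined in groups. It applies to conditions made of countably many Borel checks that ignore flat perturbations. Within this class, examining $r+1$ functions together is strictly stronger than examining $r$ at a time, even for $C^k$ programs with independent constraint gradients (Example 4.5).

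Genericity is meant in the sense of Baire category, as in the work of Borwein and Wang [4] on Clarke subdifferentials. The combinatorial ideas in the proofs, complementation and interval partitions, come from the work of Sierpiński [12] and Talagrand [13] on filters.

## 2 Basic Concepts

Let $B$ be the closed unit ball of $X=\mathbb R^d$, and let $I=\{0,\dots,p\}$ with $p\ge1$. The letter $Y$, with or without an index, denotes a nonzero finite-dimensional normed space. It is ordered by a closed convex pointed cone $C$, and $e\in\operatorname{int}C$ is fixed. We consider

$$\text{(VP)}\qquad \min F_0(x),\qquad \text{s.t. } F_i(x)\cap(-C_i)\ne\emptyset,\quad i=1,\dots,p,\quad x\in B.$$

Problem (VP) of [17] has $p=1$. For $S\subset I$, the symbols $Y_S$, $C_S$, $e_S$, $F_S$ denote products over $i\in S$.

We translate the candidate pair to $(0,0)$ and replace each $F_i$ by $F_i+C_i$, so that $0\in F_i(0)$. For Lipschitz maps, a constraint with $0\in\operatorname{int}F_i(0)$ is locally redundant, and $0\in\operatorname{int}F_0(0)$ excludes minimality. This leads to the following class.

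**Definition 2.1.** $\mathcal L(Y)$ is the set of maps $F:B\to2^Y$ with closed values such that $F(x)+C=F(x)$, $0$ is a boundary point of $F(0)$, and for some $L>0$,
$$F(x)+L\|x-x'\|e\subset F(x')\qquad\text{for all }x,x'\in B.$$
Following [8], put $\varphi_F(x,y)=\min\{r\in\mathbb R:y+re\in F(x)\}$.

The function $\varphi_F$ is finite, Lipschitz, and nonincreasing in $y$ along $C$. It satisfies $\varphi_F(0,0)=0$ and $\varphi_F(x,y+re)=\varphi_F(x,y)-r$. Moreover,
$$y\in F(x)\iff\varphi_F(x,y)\le0,\qquad F(x)\cap(y-\operatorname{int}C)\ne\emptyset\iff\varphi_F(x,y)<0.$$
For a product, $\varphi_{F_S}(x,y)=\max_{i\in S}\varphi_{F_i}(x,y_i)$.

We give $\mathcal L(Y)$ the topology of uniform convergence of $\varphi_F$ on compact sets. By the Arzelà-Ascoli theorem, the maps with a given constant $L$ form a compact set. Hence $\mathcal L(Y)$ is a $\sigma$-compact subset of the Polish space of continuous functions on $B\times Y$.

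A *tuple* is an element $(F_i)_{i\in I}$ of $\prod_i\mathcal L(Y_i)$, and we write $f_i(x)=\varphi_{F_i}(x,0)$. The tuple is *optimal* if $(0,0)$ is a local weak minimizer of (VP). Equivalently, no $x$ near $0$ satisfies $f_0(x)<0$ and $f_i(x)\le0$ for all $i\ge1$.

An *arc of order $m\ge1$* is a polynomial $\xi(t)=tu_1+\dots+t^mu_m$, where any coefficient may vanish. All limits in $t$ are taken as $t\downarrow0$.

**Definition 2.2** (see [17])**.** Let $\xi,\eta$ be arcs of order $m$ in $X$ and $Y$. We write $(\xi,\eta)\in M^{(m)}F$ if, for all $t_n\to0^+$ and $a_n\to0$, there are $b_n\to0$ such that
$$\eta(t_n)+t_n^mb_n\in F(\xi(t_n)+t_n^ma_n)\quad\text{for large }n. \tag{2.1}$$
We write $(\xi,\eta)\in D^{(m)}F$ if (2.1) holds for some such $t_n,a_n,b_n$. These are the *$M$-tangent* and *contingent derivatives*.

If $\eta$ has coefficients $v_1,\dots,v_m$, the first relation reads $v_m\in M^{(m)}F(0,0,u_1,v_1,\dots,u_{m-1},v_{m-1})(u_m)$ in the notation of [17].

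**Lemma 2.3.** *For $F\in\mathcal L(Y)$, put $q(t)=t^{-m}\varphi_F(\xi(t),\eta(t))$. Then*
$$(\xi,\eta)\in M^{(m)}F\iff\limsup q(t)\le0,\qquad(\xi,\eta)\in D^{(m)}F\iff\liminf q(t)\le0.$$
*If $F$ is semialgebraic, that is, has a semialgebraic graph, then $M^{(m)}F=D^{(m)}F$.*

*Proof.* Since $\varphi_F$ is Lipschitz, (2.1) gives $q(t_n)\le o(1)$. Conversely, suppose that $q(t_n)\le o(1)$ and $a_n\to0$. Then
$$b_n=t_n^{-m}\max\{0,\varphi_F(\xi(t_n)+t_n^ma_n,\eta(t_n))\}\,e$$
tends to $0$ and satisfies (2.1). If $F$ is semialgebraic, so is $q$, and therefore $q$ has a limit in $[-\infty,+\infty]$. □

**Definition 2.4.** Let $E^-,E^+\in\mathcal L(Y)$. A *band* with *envelopes* $E^-\subset E^+$ is a nonempty set $\mathcal K\subset\mathcal L(Y)$, with a completely metrizable topology at least as fine as that of $\mathcal L(Y)$, such that:

(i) $E^-(x)\subset F(x)\subset E^+(x)$ for all $F\in\mathcal K$ and $x\in B$;

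(ii) for each of the two envelopes, the members of $\mathcal K$ that agree with it near $x=0$ are dense in $\mathcal K$.

A property holds for *generic* $F\in\mathcal K$ if it fails only on a meager set. A product of bands is a band.

**Example 2.5.** (a) Let $E^-\subset E^+$ have constant $L$, and let $E^-(0)=E^+(0)$. All maps with constant $L$ between them form a compact band. Indeed, for such a map $F$, the maps $E^-\cup(F+\varepsilon e)$ and $E^+\cap(F-\varepsilon e)$ belong to this set and tend to $F$ as $\varepsilon\downarrow0$. They agree with $E^-$ and $E^+$, respectively, for $\|x\|\le\varepsilon/(2L)$.

(b) Let $Y=\mathbb R$, $C=\mathbb R_+$, $e=1$, and identify a function $f$ with the map $f+\mathbb R_+$. Let $1\le k<\infty$, and let $a\le b$ be $C^k$ functions with $a(0)=0$ and $b-a=o(\|x\|^k)$. Then $\{f\in C^k(B):a\le f\le b\}$, with the $C^k$ norm, is a band with $E^-=b$ and $E^+=a$. To check (ii), take a smooth cutoff $0\le\chi\le1$ equal to $1$ near $0$. The $k$-jet of $b-f$ vanishes at $0$, so $f+\chi(\cdot/r)(b-f)\to f$ in $C^k$ as $r\downarrow0$. The same holds with $a$ in place of $b$.

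**Lemma 2.6.** *Let $E$ be an envelope of a band $\mathcal K$, let $\rho_k\downarrow0$, and let $\delta_k>0$. For generic $F\in\mathcal K$, there are infinitely many $k$ such that*
$$|\varphi_F(x,y)-\varphi_E(x,y)|<\delta_k\quad\text{whenever }\|x\|\le\rho_k,\ \|y\|\le1.$$

*Proof.* For each $N$, the maps satisfying this inequality for some $k\ge N$ form an open set. It is dense because it contains every member that agrees with $E$ near $0$. □

**Proposition 2.7.** *If both envelopes are semialgebraic, then generic $F\in\mathcal K$ satisfies $M^{(m)}F=M^{(m)}E^-$ and $D^{(m)}F=D^{(m)}E^+$ for all $m$.*

*Proof.* Apply Lemma 2.6 to each envelope with $\rho_k=k^{-1/2}$ and $\delta_k=2^{-k}$. Evaluating the quotients of Lemma 2.3 at $t=1/k$ gives
$$M^{(m)}F\subset D^{(m)}E^-=M^{(m)}E^-,\qquad D^{(m)}F\supset M^{(m)}E^+=D^{(m)}E^+.$$
The reverse inclusions follow from $E^-\subset F\subset E^+$. □

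## 3 Derivatives Admitting Separated Conditions

In this section we fix the order $m$ and ask which derivatives can replace $M^{(m)}$.

**Definition 3.1.** A *Borel derivative of order $m$* on $\mathcal L(Y)$ assigns to each $F$ a set $\Delta F$ of pairs of arcs of order $m$, nonempty for at least one $F$, subject to two requirements.

(D1) Let $(\xi,\eta)\in\Delta F$, let $\Phi:B\to B$ be smooth, and let $h:B\to Y$ be Lipschitz. If arcs $\tilde\xi,\tilde\eta$ of order $m$ satisfy
$$\Phi(\tilde\xi(t))=\xi(t)+o(t^m),\qquad h(\tilde\xi(t))=\tilde\eta(t)-\eta(t)+o(t^m),$$
then $(\tilde\xi,\tilde\eta)\in\Delta(F\circ\Phi+h)$.

(D2) For each $(\xi,\eta)$, the set $\{F:(\xi,\eta)\in\Delta F\}$ is Borel.

Requirement (D1) is the sum and chain rule of [17, Propositions 3.9 and 3.10], restricted to a single-valued summand and a smooth inner map. Neither monotonicity nor convexity is assumed. By Lemma 2.3, $M^{(m)}$ and $D^{(m)}$ are Borel derivatives.

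**Definition 3.2.** A system $(\Delta_0,\dots,\Delta_p)$ is *admissible* if, for every optimal tuple, there are no arc $\xi$ and vectors $y_i\in-\operatorname{int}C_i$ such that
$$(\xi,t^my_i)\in\Delta_iF_i\quad\text{for all }i\in I. \tag{3.1}$$

**Remark 3.3.** Admissibility is equivalent to the Fritz John rule in the form used in [17], without the assumption there that the derivatives have full domain. To see this, fix $u_1,\dots,u_{m-1}$, and let $\Psi$ be the set of all $y\in Y_I$ satisfying (3.1) for some $u_m$. The rule states that, if $\operatorname{clcone}(\Psi+C_I)$ is convex, then some nonzero $\lambda\in C_I^*$ is nonnegative on $\Psi$.

If $\Psi$ misses $-\operatorname{int}C_I$, the rule follows by separation. If $y\in\Psi\cap(-\operatorname{int}C_I)$, then $y+C_I$ is a neighborhood of $0$. In that case the cone is $Y_I$, which is convex, while $\lambda(y)<0$ for every nonzero $\lambda\in C_I^*$.

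In [17], the base value of the constraint and the lower-order directions in the range spaces may be nonzero elements of the negative cones. Since $F_i+C_i=F_i$, replacing them by $0$ can only enlarge the $M$-tangent derivatives. Thus (3.1) uses the strongest choice.

For $S\subset I$, we say that a tuple *violates* $(\mathrm{FJ}_S)$ along an arc $\xi$ of order $m$ if, for some $y\in-\operatorname{int}C_I$,
$$(\xi,t^my_S)\in D^{(m)}F_S,\qquad(\xi,t^my_j)\in M^{(m)}F_j\quad(j\notin S).$$
The first relation is omitted if $S=\emptyset$. Thus $(\mathrm{FJ}_\emptyset)$ is the condition of Xu and Peng, and $(\mathrm{FJ}_I)$ is the unseparated contingent condition. By Lemma 2.3, violation means that
$$\liminf t^{-m}\max_{i\in S}f_i(\xi(t))<0,\qquad\limsup t^{-m}f_j(\xi(t))<0\quad(j\notin S). \tag{3.2}$$

The next proposition is the classical improvement mentioned in the introduction.

**Proposition 3.4.** *An optimal tuple violates no condition $(\mathrm{FJ}_S)$. In particular, a system with one entry $D^{(m)}$ and all other entries $M^{(m)}$ is admissible.*

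*Proof.* By (3.2), a violation gives $t_n\downarrow0$ with $f_i(\xi(t_n))<0$ for all $i\in I$. □

The following restriction on admissible systems holds for every map, with no exceptional set.

**Proposition 3.5.** *Let $(\Delta_0,\dots,\Delta_p)$ be an admissible system of Borel derivatives of order $m$. There are $i_0\in I$ and a sequence $\tau_k\downarrow0$ such that, for all $j\ne i_0$, $F\in\mathcal L(Y_j)$ and $(\xi,\eta)\in\Delta_jF$,*
$$\limsup_{k\to\infty}\ \min_{\tau_{k+1}\le t\le\tau_k}t^{-m}\varphi_F(\xi(t),\eta(t))\le0. \tag{3.3}$$

*Proof.* Put $\xi_0(t)=(t,0,\dots,0)$. Let $A_i$ be the set of $G\in\mathcal L(Y_i)$ that depend only on the first coordinate $x_1$ and satisfy $(\xi_0,0)\in\Delta_iG$. By (D2), $A_i$ is Borel. For $G\in A_i$, write $g(t)=\varphi_G(\xi_0(t),0)$.

Suppose that $(\xi,\eta)\in\Delta_iF$. Choose a smooth map $\Phi:B\to B$ that depends only on $x_1$ and equals $\xi(x_1)$ near $0$. By (D1), the map $G(x)=F(\Phi(x))-\eta(x_1)$ belongs to $A_i$, and
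$$g(t)=\varphi_F(\xi(t),\eta(t))\quad\text{for small }t. \tag{3.4}$$
In particular, every $A_i$ is nonempty.

Put $t_n=n^{-1/m}$, so that $t_n-t_{n+1}=O(t_n^{m+1})$. For $G\in A_i$ and $\varepsilon>0$, define
$$T_\varepsilon(G)=\{n\in\mathbb N:g(t_n)<\varepsilon t_n^m\}.$$
We first prove that
$$\bigcap_{i\in I}T_\varepsilon(G_i)\ \text{ is infinite whenever }G_i\in A_i\text{ for all }i\in I. \tag{3.5}$$
Otherwise $\max_ig_i(t_n)\ge\varepsilon t_n^m$ for all large $n$. Lipschitz continuity then gives $\max_ig_i(t)\ge\varepsilon t^m-O(t^{m+1})$. Take $K$ larger than the Lipschitz constants of all $g_i$, and put
$$\kappa(x)=K\max\{-x_1,0\}-\tfrac\varepsilon2\max\{x_1,0\}^m.$$
Then $\max_i(g_i(x_1)+\kappa(x))>0$ for small $x_1\ne0$, and all these functions vanish when $x_1=0$. Hence the tuple $(G_i+\kappa e_i)_{i\in I}$ is optimal. However, (D1) gives
$$\bigl(\xi_0,-\tfrac\varepsilon2t^me_i\bigr)\in\Delta_i(G_i+\kappa e_i)\quad\text{for all }i.$$
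This contradicts admissibility and proves (3.5).

Identify subsets of $\mathbb N$ with points of $\{0,1\}^{\mathbb N}$, and put
$$\mathcal A_i=\{T\subset\mathbb N:\ T_\varepsilon(G)\setminus T\text{ is finite for some }G\in A_i\text{ and some rational }\varepsilon>0\}.$$
This set is the projection of a Borel subset of a product of Polish spaces. It is therefore analytic and has the Baire property [9, Theorem 21.6]. It is also invariant under finite changes. By the topological zero-one law [9, Theorem 8.47], a set with these two properties is meager or comeager.

Suppose that $\mathcal A_i$ and $\mathcal A_j$ are both comeager, with $i\ne j$. Complementation is a homeomorphism, so some $T\in\mathcal A_i$ has $\mathbb N\setminus T\in\mathcal A_j$. Taking the smaller of the two values of $\varepsilon$, we find $G_i\in A_i$ and $G_j\in A_j$ with $T_\varepsilon(G_i)\cap T_\varepsilon(G_j)$ finite. As the other sets $A_l$ are nonempty, this contradicts (3.5). Consequently $\mathcal A=\bigcup_{j\ne i_0}\mathcal A_j$ is meager for some $i_0$.

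We now use the argument of [13]. Cover $\mathcal A$ by closed nowhere dense sets $N_1\subset N_2\subset\cdots$. Partition $\mathbb N$ into consecutive finite intervals $J_k$, and choose $Q_k\subset J_k$, so that
$$T\cap J_k=Q_k\ \Longrightarrow\ T\notin N_k.$$
To find $J_k$ and $Q_k$, treat in turn the finitely many patterns on $J_1\cup\dots\cup J_{k-1}$. For each, extend the new pattern until the resulting cylinder misses $N_k$.

If some $T\in\mathcal A$ missed infinitely many $J_k$, then $T\cup\bigcup_kQ_k$ would lie in no $N_k$. This is impossible, because $\mathcal A$ is closed under supersets. Thus each member of $\mathcal A$ meets all but finitely many $J_k$.

Put $\tau_k=t_{\min J_k}$. Applying the last statement to $T_\varepsilon(G)$, with $G$ as in (3.4) and $\varepsilon$ arbitrarily small, gives (3.3). □

**Theorem 3.6** (Generic bound for separated derivatives)**.** *Let $(\Delta_0,\dots,\Delta_p)$ be an admissible system of Borel derivatives of order $m$. There is an index $i_0$, depending only on the system, with the following property. For every $j\ne i_0$ and every band $\mathcal K\subset\mathcal L(Y_j)$ whose envelope $E^-$ is semialgebraic,*
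$$\Delta_jF\subset M^{(m)}F\quad\text{for generic }F\in\mathcal K.$$

*Proof.* Take $i_0$ and $\tau_k$ from Proposition 3.5. Let $F$ satisfy Lemma 2.6 with $E=E^-$, $\rho_k=\sqrt{\tau_k}$ and $\delta_k=\tau_{k+1}^{m+1}$.

Let $(\xi,\eta)\in\Delta_jF$. By (3.3), there are $s_k\in[\tau_{k+1},\tau_k]$ with $\varphi_F(\xi(s_k),\eta(s_k))\le o(s_k^m)$. For large $k$ we have $\|\xi(s_k)\|\le\rho_k$ and $\|\eta(s_k)\|\le1$. Hence, along infinitely many $k$,
$$\varphi_{E^-}(\xi(s_k),\eta(s_k))\le o(s_k^m)+s_k^{m+1}.$$
Lemma 2.3 gives $(\xi,\eta)\in D^{(m)}E^-=M^{(m)}E^-\subset M^{(m)}F$. □

The meager exceptional set does not depend on the directions. By Propositions 2.7 and 3.4, the exceptional index cannot be omitted and may be any element of $I$. If one derivative is used for two of the maps, then it is generically contained in $M^{(m)}$ on every such band.

## 4 Limits of Separated Optimality Conditions

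We now allow conditions that need not come from derivatives. Let $\mathcal S$ be a family of nonempty subsets of $I$ whose union is $I$. Its members are the groups of maps that may be examined together, and they may overlap.

**Definition 4.1.** An *$\mathcal S$-box* is a set of tuples of the form
$$\{(F_i)_{i\in I}:\ (F_i)_{i\in S}\in A_S\text{ for every }S\in\mathcal S\},$$
where each $A_S\subset\prod_{i\in S}\mathcal L(Y_i)$ is Borel. An *$\mathcal S$-test* is a countable union $\mathcal R$ of $\mathcal S$-boxes such that:

(T1) $\mathcal R$ contains no optimal tuple;

(T2) if $(F_i)\in\mathcal R$ and $\omega$ is a $C^\infty$ function with zero Taylor series at $0$, then $(F_i+\omega e_i)\in\mathcal R$.

The test *rejects* the members of $\mathcal R$. It is *separated* if $\mathcal S$ consists of the singletons.

**Remark 4.2.** Suppose that each group is assigned an object in a second countable space by a Borel map, and that a closed relation is required among these objects. The tuples failing the relation form a countable union of boxes. For scalar functions, this includes the rule that $0\in\sum_i\lambda_i\partial f_i(0)$ for some $\lambda$ in the unit simplex, where $\partial$ is any Borel subdifferential with nonempty compact values.

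By (3.2), the violation of $(\mathrm{FJ}_S)$ along a fixed arc is an $\mathcal S$-test whenever $S\in\mathcal S$.

Let $\mathcal K_i\subset\mathcal L(Y_i)$ be bands with envelopes $E_i^\pm$. Put $\mathcal K_S=\prod_{i\in S}\mathcal K_i$ and $\mathcal K=\mathcal K_I$. Let $P^S$ be the tuple with entries $E_i^+$ for $i\in S$ and $E_i^-$ for $i\notin S$. We call $S$ *decisive* if
$$0\in\operatorname{cl}\{x:\varphi_{P_i^S}(x,0)<0\text{ for all }i\in I\}.$$

**Theorem 4.3** (Generic strength of tests)**.** *Suppose that all envelopes are semialgebraic.*

*(i) If $S\subset I$ is decisive, there is an arc, of some order, along which a generic tuple in $\mathcal K$ violates $(\mathrm{FJ}_S)$. Otherwise, a generic tuple satisfies $(\mathrm{FJ}_S)$ along all arcs of all orders.*

*(ii) If no member of $\mathcal S$ is decisive, every $\mathcal S$-test rejects only a meager subset of $\mathcal K$.*

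*Consequently, some $\mathcal S$-test rejects a nonmeager subset of $\mathcal K$ if and only if, for some $S\in\mathcal S$, a generic tuple violates $(\mathrm{FJ}_S)$.*

*Proof.* (i) Apply Proposition 2.7 to $\mathcal K_S$, if $S\ne\emptyset$, and to each $\mathcal K_j$ with $j\notin S$. It shows that a generic tuple violates $(\mathrm{FJ}_S)$ along exactly the same arcs as $P^S$. If $P^S$ violates it, then $S$ is decisive by (3.2).

Conversely, let $S$ be decisive. Every point in the closure of a semialgebraic set is the endpoint of an analytic semialgebraic curve entering that set [3, Proposition 8.1.13]. Thus there is such a curve $\gamma$ with $\gamma(0)=0$ for which
$$\psi(t)=\max_i\varphi_{P_i^S}(\gamma(t),0)$$
is negative for small $t>0$. Since $\psi$ is semialgebraic, there is an integer $m\ge1$ with $\psi(t)\le-t^m$ for small $t>0$. Let $\xi$ be the Taylor polynomial of $\gamma$ of order $m$. Lipschitz continuity gives
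$$\max_i\varphi_{P_i^S}(\xi(t),0)\le-t^m+O(t^{m+1}).$$
Hence $P^S$ satisfies (3.2).

(ii) Suppose that a test rejects a nonmeager subset of $\mathcal K$. Then one of its boxes, with sides $A_S$, is nonmeager in $\mathcal K$. Each $A_S\cap\mathcal K_S$ is Borel, so it differs from an open set $O_S$ by a meager set.

The projections $\pi_S:\mathcal K\to\mathcal K_S$ pull meager sets back to meager sets. Hence the open set $V_0=\bigcap_{S\in\mathcal S}\pi_S^{-1}(O_S)$ is nonempty. Moreover, there are $S_k\in\mathcal S$ and dense open sets $U_k\subset\mathcal K_{S_k}$ such that the box contains
$$V_0\cap\bigcap_{k\ge1}\pi_{S_k}^{-1}(U_k). \tag{4.1}$$

We construct a member of (4.1) by changing one group at a time. Choose $F^0\in V_0$ and $r_0\in(0,1]$ such that $F_i^0=E_i^-$ on $r_0B$ for all $i$. Inductively, choose tuples $F^k$, radii $0<r_k\le r_{k-1}/2$, and open neighborhoods $V_k$ of $F^k$ such that:

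(a) $F_i^k=E_i^-$ on $r_kB$ for all $i$;

(b) $F_j^k=F_j^{k-1}$ for $j\notin S_k$;

(c) $\operatorname{cl}V_k\subset V_{k-1}\cap\pi_{S_k}^{-1}(U_k)$, and $V_k$ has diameter at most $1/k$ in a fixed complete metric;

(d) every tuple $F\in V_k$ satisfies $|f_i-f_i^k|\le r_k^k$ on $B$ for all $i$.

To carry out step $k$, keep the entries of $F^{k-1}$ outside $S_k$. The choices of the remaining entries that give a tuple in $V_{k-1}$ form a nonempty open subset of $\mathcal K_{S_k}$, which meets $U_k$. By Definition 2.4(ii), the intersection contains a choice whose entries agree with the $E_i^-$ near $0$. This defines $F^k$. Now take $r_k$ small enough for (a), and then $V_k$ small enough for (c) and (d).

By completeness, the sets $V_k$ have a common point $F$. It belongs to (4.1), so it is rejected.

Let $r_k\le\|x\|\le r_{k-1}$. For $j\notin S_k$, properties (b) and (d), with (a) at step $k-1$, give
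$$f_j(x)\ge\varphi_{E_j^-}(x,0)-r_k^k.$$
For $i\in S_k$, the inclusion $F_i\subset E_i^+$ gives $f_i(x)\ge\varphi_{E_i^+}(x,0)$. The family $\mathcal S$ is finite and has no decisive member. Therefore, for all large $k$,
$$\max_{i\in I}f_i(x)\ge-r_k^k\qquad(r_k\le\|x\|\le r_{k-1}). \tag{4.2}$$

Take a smooth function $\theta:X\to[0,1]$ that equals $0$ for $\|x\|\le1/2$ and $1$ for $\|x\|\ge1$. Put
$$\omega(x)=2\sum_{k\ge1}r_k^k\,\theta(x/r_k).$$
Since $r_k\le2^{-k}$, the series converges in every $C^N$ norm. Each term vanishes near $0$, so $\omega$ has zero Taylor series there. By (4.2), $\max_i(f_i(x)+\omega(x))>0$ for small $x\ne0$. Also $f_0(0)+\omega(0)=0$, so the tuple $(F_i+\omega e_i)$ is optimal. By (T2) it is rejected, which contradicts (T1).

The final assertion follows from (i), (ii) and Remark 4.2. □

**Remark 4.4.** Countability is needed in Definition 4.1. For a sequence $x_n\to0$ and an integer $N$, consider the tuples such that each $f_i$ satisfies $\limsup_n\|x_n\|^{-N}f_i(x_n)<0$, where $x_n\ne0$. They form a separated test. The union of all these tests contains every tuple that violates $(\mathrm{FJ}_I)$.

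The next example shows that each increase in the size of the groups gives strictly stronger conditions.

**Example 4.5.** Fix $k\ge1$, an even integer $N>k$, and $r\in\{0,\dots,p\}$. Write $x=(s,z_1,\dots,z_p)$, and put $\ell_0=-\sum_{i=1}^p z_i$ and $\ell_i=z_i$ for $i\ge1$. Let $\mathcal K_i$ be the band of $C^k$ functions with
$$\ell_i-(p+1-r)s^N\le f_i\le\ell_i+rs^N.$$
For every tuple, the constraint gradients at $0$ are independent, and the first-order Kuhn-Tucker condition holds with all multipliers equal to $1$.

The functions of $P^S$ have sum $(p+1)(r-|S|)s^N$. If $|S|\le r$, they cannot all be negative. If $|S|>r$, suitable $z_i=O(s^N)$ make each of them equal to $(r-|S|)s^N$. Thus $S$ is decisive exactly when $|S|>r$.

By Theorem 4.3, a generic tuple is not optimal, and it violates $(\mathrm{FJ}_S)$ whenever $|S|=r+1$. For $r=0$, it nevertheless satisfies the condition of Xu and Peng at every order, so the use of one contingent derivative is a strict improvement. For $r\ge1$, every test that examines at most $r$ functions at a time accepts a generic tuple. In particular, for $p=r=1$, the unseparated contingent condition rejects a generic tuple, while every separated test rejects only a meager set.

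The last example shows that measurability and genericity are needed in Theorems 3.6 and 4.3.

**Example 4.6.** Let $X=Y_i=\mathbb R$, $m=1$ and $s_n=3\cdot2^{-n-1}$ for $n\ge1$. Let $\mathcal U$ be a nonempty family of subsets of $\mathbb N$, closed under supersets and finite changes, any $p+1$ of which have infinite intersection. Define
$$(\xi,\eta)\in\Delta^{\mathcal U}f\iff\{n:f(\xi(s_n))-\eta(s_n)<\varepsilon s_n\}\in\mathcal U\ \text{ for every }\varepsilon>0.$$
Errors of size $o(t)$ do not affect this relation, so (D1) holds. The intersection property makes $(\Delta^{\mathcal U},\dots,\Delta^{\mathcal U})$ admissible. Hence the product set
$$\mathcal R_{\mathcal U}=\{(f_i):(t,-t/3)\in\Delta^{\mathcal U}f_i\text{ for all }i\}$$
satisfies (T1) and (T2).

(a) Let $\mathcal U$ be a free ultrafilter. For every $i$, take the band of functions $f=g-|x|/2$, where $g$ is $1$-Lipschitz and $g(0)=0$. Here $E^-=|x|/2$. Thus only $I$ is decisive, and $(t,-t/3)\notin M^{(1)}f$ for generic $f$.

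The set of $g$ with $\lim_{\mathcal U}g(s_n)/s_n\le0$ and its image under $g\mapsto-g$ together cover all $g$. This set is therefore nonmeager, and $(t,-t/3)\in\Delta^{\mathcal U}f$ on it. By the Kuratowski-Ulam theorem [9, Theorem 8.41], a finite product of nonmeager subsets of Polish spaces is nonmeager. So $\mathcal R_{\mathcal U}$ is nonmeager, and both theorems fail without measurability.

(b) Let $\mathcal U$ consist of the sets of lower density greater than $p/(p+1)$. Then $\Delta^{\mathcal U}$ is Borel, and $\mathcal R_{\mathcal U}$ is a separated test. Put $f_i(x)=0$ for $x\le0$, and
$$f_i(x)=\pm\operatorname{dist}\bigl(x,\{2^{-n},2^{1-n}\}\bigr)\quad\text{on }[2^{-n},2^{1-n}].$$
Choose all signs independently, each negative with probability $q\in(0,1)$.

Since $f_i(2^{-n})=0$, we have $(t,-t/3)\notin M^{(1)}f_i$, and $(\mathrm{FJ}_S)$ holds at every order for $S\ne I$. On the other hand, $f_i(s_n)=\pm s_n/3$. If $q>p/(p+1)$, the law of large numbers shows that $\mathcal R_{\mathcal U}$ rejects the tuple almost surely. Thus the meager exceptional sets cannot be removed.

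The threshold is exact: if $q\le p/(p+1)$, no separated test rejects with positive probability. Otherwise some box has sides of positive probability. By Kolmogorov's zero-one law, their closures under finite changes of signs have probability one.

Cover a circle of length $1$ by $p+1$ arcs of length $1-q$. For each $n$, independently choose a uniform point of the circle, and make the $n$-th sign of $f_i$ positive exactly when that point lies in the $i$-th arc. This preserves the law of each $f_i$ and gives a positive sign at every $n$. Hence the box contains a tuple with $\max_if_i\ge0$ near $0$. Adding $\omega(x)=\exp(-1/x^2)$ contradicts (T1) and (T2).

## 5 Conclusions

For generic Lipschitz maps between semialgebraic envelopes in finite dimensions, the conditions of Xu and Peng admit exactly the classical improvement: one map may be given its contingent derivative. Theorem 3.6 shows that no admissible system of Borel derivatives satisfying (D1) enlarges the $M$-tangent derivative for a second map. Theorem 4.3 gives the corresponding limit for all tests in the sense of Definition 4.1 and for every grouping of the maps. In this setting, the remaining gap to the unseparated contingent condition is caused by separation itself. Non-Lipschitz maps and infinite-dimensional spaces are not covered.
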